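# Fuel-Optimal Rocket Landing With an Angle of Attack Constraint Has No Solution on an Open Set of Initial States

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Convex landing guidance rests on two facts: the lower thrust bound can be relaxed without loss, and the optimal thrust has a max-min-max profile. This paper proves that an angle of attack (AOA) constraint destroys both. The model is a point mass with quadratic drag, a positive minimum thrust, a maximum thrust above the weight, and no limit on the turning rate of the thrust. For every such vehicle, there is an open set of low, slow, nearly vertical initial states from which landing is feasible but no fuel-optimal landing exists. The problem therefore has no general lossless convexification, and a published losslessness claim is false. The cause is a singular arc that persists under perturbation and on which the thrust would have to rotate infinitely fast about the velocity. We also treat the limit of long atmospheric descents with small mass loss, for vehicles whose weight lies between the minimum thrust and the axial maximum thrust at the AOA limit. The landing directions split into three explicit zones, in which an optimal landing does not exist, cannot be max-min-max, or is infeasible. Finally, we show that a convex hull relaxation, whenever it is feasible with propellant to spare, gives the exact minimum fuel in the limit of vanishing landing tolerance.

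**INDEX TERMS**

Lossless convexification, angle of attack constraint, powered landing, singular arc.

## I. INTRODUCTION

A landing rocket must plan its trajectory on board, and its engine cannot be throttled to zero. The resulting lower thrust bound is nonconvex. Acikmese and Ploen [2] showed that a convex relaxation of this bound leaves the optimal solution unchanged. This lossless convexification has been extended to pointing constraints with a fixed axis [3], a class of nonlinear dynamics [4], and state constraints [5]. Luo et al. [6] bounded the number of grid points at which its discrete version can fail. Leparoux et al. [7] proved that the optimal thrust under pointing and altitude constraints is max-min-max for generic initial states, and Ménou et al. [8] obtained the min-max structure for vertical flight in an atmosphere. In these results, failure is exceptional.

An AOA constraint is a pointing constraint whose axis moves with the velocity. Liu [9] established a relaxation for a velocity frame model with aerodynamic controls. For a related model, Li et al. [10] showed that the pointwise Hamiltonian always has a tight minimizer, and noted that non-tight minimizers can appear when the lateral costates vanish. Xie et al. [1] posed the three-dimensional problem in the landing site frame. They handled the AOA constraint by convex feasible sets and asserted, in their Proposition 3, that the thrust relaxation remains lossless.

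We show that neither their relaxation nor any other can be lossless in general, because the problem of Ref. [1] need not have an optimal solution. Under the assumptions of Sec. II, the results are the following.

1. For every vehicle, the problem is feasible but has no optimal solution on an open set of low, slow, nearly vertical initial states. For vehicles that decelerate even at minimum thrust and maximum AOA, the same holds just below the highest feasible ignition altitude, under mild bounds on speed and propellant (Theorem 2).
2. In long atmospheric descents with small mass loss, a vehicle that can hover has no optimal landing at any site strictly inside an explicit cone. Outside this cone, under one more thrust condition, landing is either infeasible or has no max-min-max optimum (Theorem 3).
3. A convex hull relaxation that is feasible with propellant to spare gives the exact minimum fuel as the landing tolerance tends to zero (Theorem 1).

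The mechanism is that a rocket at minimum thrust may still brake more than is efficient. It can discard axial thrust by tilting to the AOA limit, and cancel the unwanted lateral force by rotating the tilt. No finite rotation rate is optimal.

Chattering arcs are classical in atmospheric flight [11], [12], and the stability of singular arcs has been studied for a scalar control under second order conditions [13]. To our knowledge, it has not been shown before that such arcs are forced on open sets of powered landing problems.

Sec. II states the problem. Sec. III develops the convex hull relaxation and proves that its singular arcs are stable. Sec. IV contains the nonexistence theorems, Sec. V evaluates them on examples, and Sec. VI concludes.

## II. ROCKET POWERED LANDING PROBLEM DESCRIPTION

We study the problem of Ref. [1], with measurable thrust $T$ and free final time $t_f$.

**P1:**

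$$\min\ J=\int_0^{t_f}\|T\|/m\,dt \tag{1}$$

subject to

$$(r,v,m)(0)=(r_0,v_0,m_0),\quad r(t_f)=v(t_f)=0,\quad m(t_f)\ge m_{dry} \tag{2}$$

$$\dot r=v,\qquad \dot v=(T-K\|v\|v)/m+ge,\qquad \dot m=-\|T\|/c \tag{3}$$

$$T_{min}\le\|T\|\le T_{max} \tag{4}$$

$$v^TT+\|v\|\|T\|\cos\eta\le0 \tag{5}$$

Here $r,v\in\mathbb R^3$ are position and velocity, $m$ is mass, $g$ is the gravitational acceleration, and $e$ is the downward unit vector. The constant $K\ge0$ is the drag factor, $c$ is the exhaust speed, and $\eta$ is the AOA limit. Since $J=c\ln(m_0/m(t_f))$, minimizing $J$ minimizes fuel. Ref. [1] also prescribes $T$ at the single instant $t_f$, which does not restrict a measurable control. Throughout, we assume

$$0<T_{min}<T_{max},\quad 0<\eta<\pi/2,\quad 0<m_{dry}<m_0<T_{max}/g,\quad v_0\ne0. \tag{6}$$

An *instance* is a value of $(r_0,v_0,m_0,K,1/c)$, with the other parameters fixed. We allow $1/c=0$, which means constant mass. We write $s=\|v\|$, $n=v/s$, $a_1=T_{min}/m_0$, $a_2=T_{max}/m_0$, and $\mu=1-g/a_2>0$.

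## III. CONVEX HULL FORMULATION

### A. RELAXATION OF THE THRUST AND AOA CONSTRAINTS

As Ref. [3] does for a fixed axis, we put the slack variable $\Gamma$ into the pointing constraint as well. Ref. [1] leaves Eq. (5) unchanged.

**P2:** In P1, replace $\|T\|$ by $\Gamma$ in Eqs. (1) and (3), and replace Eqs. (4)-(5) by

$$\|T\|\le\Gamma,\qquad T_{min}\le\Gamma\le T_{max},\qquad v^TT+\|v\|\Gamma\cos\eta\le0. \tag{7}$$

A solution of these dynamics and control constraints is a *relaxed* trajectory. It is *admissible* if $\|T\|=\Gamma$ almost everywhere, and it is a *landing* if it satisfies Eq. (2).

Take the accumulated cost $\xi=\int\Gamma/m\,dt$ as independent variable, and denote $d/d\xi$ by a prime. Then $m=m_0\exp(-\xi/c)$ is a known function. With $u=T/\Gamma$ and $\tau=1/\Gamma$, the state $x=(r,v)$ satisfies

$$r'=\tau mv,\qquad v'=u+\tau(mge-Ksv), \tag{8}$$

$$\tau\in[1/T_{max},1/T_{min}],\qquad u\in C(v)=\{u:\|u\|\le1,\ v^Tu\le-s\cos\eta\}. \tag{9}$$

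Admissibility means $\|u\|=1$, and $C(v)$ is the convex hull of the admissible values of $u$. For $v\neq0$, write $u=-\alpha n+w$ with $w\perp n$. Then

$$s'=-\alpha+\tau(mg\,e^Tn-Ks^2),\qquad sn'=w+\tau mg\,(e-(e^Tn)n). \tag{10}$$

The set $C(v)$ has a flat face, given by $\alpha=\cos\eta$ and $\|w\|\le\sin\eta$. A *coning arc* is a relaxed trajectory on a compact interval of positive length with

$$v\ne0,\qquad \Gamma=T_{min},\qquad \alpha=\cos\eta,\qquad \operatorname{ess\,sup}\|w\|<\sin\eta .$$

On such an arc $\|T\|<T_{min}$, so it is not admissible.

We use three standard facts.

- **(F1) Compactness** [14], [15]. If instances converge, relaxed trajectories of bounded cost have a subsequence that converges uniformly to a relaxed trajectory of the limit instance. This applies because the right side of Eq. (8) has compact convex values and a closed graph, and $s'\le g/a_1$.
- **(F2) Approximation** [14, Ch. 2]. A relaxed trajectory with $v\ne0$ on a compact interval can be approximated to any uniform accuracy by admissible ones. This remains possible from every sufficiently close initial state and for all sufficiently close data. These are the theorems of Filippov and Filippov-Ważewski, which apply because the control sets are locally Lipschitz where $v\ne0$.
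- **(F3) Maximum principle** [16, Sec. 5.1]. Let $x'=f(\xi,x,z)$, with $f$ smooth and $z$ in a fixed compact set. If a trajectory ends on the boundary of the attainable set, there is a nowhere zero solution of $p'=-f_x^Tp$ for which its control maximizes $p^Tf$ almost everywhere.

We also use two admissible maneuvers.

- *Braking* sets $\Gamma=T_{max}$ and $u=-n$. It gives $s'\le-\mu$.
- *Turning* sets $\Gamma=T_{min}$, $\alpha=\cos\eta$, and $\|w\|=\sin\eta$, with $w$ pointing along a great circle toward $e$. By Eq. (10), the angle from $n$ to $e$ decreases at a rate of at least $\sin\eta/s$. For bounded initial speeds, the velocity thus becomes vertical at cost $O(s)$, and the speed changes by a factor bounded above and below.

### B. RECOVERY OF ADMISSIBLE LANDINGS

The control set is discontinuous at $v=0$, so (F2) and (F3) do not apply up to touchdown. Proposition 1 overcomes this. It uses a one-sided Lipschitz property of the AOA constraint, in the spirit of Ref. [17].

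**Proposition 1:** Let $(\rho,y)$ be absolutely continuous on $[\xi_1,\xi_2]$, with $y(\xi_1)\ne0$, $y(\xi_2)=0$, and

$$\rho'=\tau my,\qquad y'=u+\tau(mge-K\|y\|y)+d,\qquad u\in C(y),\quad\|d\|\le\delta\le1, \tag{11}$$

where $\tau$ is as in Eq. (9). For each $\varepsilon>0$, some admissible trajectory starts from $(\rho,y)(\xi_1)$ at $\xi_1$ and comes to rest no later than

$$\xi_2+\delta(\xi_2-\xi_1)/\mu+\varepsilon,$$

within distance $C_0\delta+\varepsilon$ of $\rho(\xi_2)$. The constant $C_0$ depends only on the instance and an upper bound for $\xi_2-\xi_1$.

**Proof:** The proof is in Appendix A.

We say that a relaxed landing *has a margin* if $m(t_f)>m_{dry}$, $v\ne0$ before touchdown, and it ends with a vertical descent at constant deceleration on which $T_{min}<\|T\|=\Gamma<T_{max}$. Such a landing yields exact admissible landings for nearby data.

**Proposition 2:** Suppose an instance has a landing with a margin and cost $J$. For each $\varepsilon>0$, all sufficiently close instances have an admissible landing of cost at most $J+\varepsilon$.

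**Proof:** By (F2), an admissible trajectory arrives close to the start of the final descent. On the first half of that descent, add to $r(t)$ the cubic polynomial that matches the position and velocity errors and vanishes, with its derivative, at the midpoint. Define

$$T=m(\ddot r-ge)+Ksv,\qquad \dot m=-\|T\|/c.$$

The new velocity, mass, and thrust are uniformly close to the old ones. Hence Eq. (4) and the mass bound hold, and Eq. (5) holds on the first half. On the second half, $T$ is exactly opposite to $v$. ∎

### C. OPTIMALITY CONDITIONS

For a costate $p=(p_r,p_v)$, write $p_v=Pn+Q$ with $Q\perp n$, and define

$$S=m\,p_r^Tv+p_v^T(mge-Ksv). \tag{12}$$

A relaxed trajectory with $v\ne0$ is an *extremal* if there is a nowhere zero, absolutely continuous $p$ such that, almost everywhere,

$$p_r'=0,\qquad p_v'=-\tau mp_r+\tau Ks(p_v+Pn)+(\alpha Q+Pw)/s, \tag{13}$$

$$(u,\tau)\ \text{maximizes}\ \ p_v^Tu+\tau S\ \ \text{subject to Eq. (9)}. \tag{14}$$

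Proposition 3 shows that optimal landings are extremals despite the singular end point.

**Proposition 3:** Let $x$ be an optimal solution of P1 or P2, with cost $J$, and let $\lambda=\mu a_1/g$. If $v\ne0$ on $[\xi_a,\xi_b]$ and $J-\xi_b<\lambda c$, then $x$ is an extremal on $[\xi_a,\xi_b]$.

**Proof:** Suppose that a neighborhood $W$ of $x(\xi_b)$ is attainable at $\xi_b$ from $x(\xi_a)$, using the controls of the problem in question. For small $\zeta>0$, define on $[\xi_b,J-\zeta]$

$$y(\xi)=v(\xi+\zeta),\qquad \rho(\xi)=\exp(\zeta/c)\,r(\xi+\zeta).$$

With the shifted controls, Eq. (11) holds with $\delta=g\zeta/(a_1c)$. Proposition 1, with $\varepsilon=\zeta^2$, gives an admissible trajectory that stops within $O(\zeta)$ of the origin, no later than

$$J-\zeta+\zeta(J-\xi_b)/(\lambda c)+\zeta^2<J.$$

Translate it in position so that it stops at the origin. For small $\zeta$ it starts in $W$, which gives a cheaper landing. This contradiction shows that $x(\xi_b)$ is a boundary point of the attainable set.

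The curve $n$ is Lipschitz on $[\xi_a,\xi_b]$, so it omits a point of the sphere. Off that point, choose a smooth field of rotations $R(n)$ with $R(n)e=n$, and write $u=R(n)z$. Now $z$ ranges over a fixed set, and (F3) gives Eq. (14). This condition forces $w\times Q=0$, so

$$u\times p_v=-n\times(\alpha Q+Pw). \tag{15}$$

A variation $\delta n$ at fixed $z$ changes $u$ by $\omega\times u$, where $\omega$ is $n\times\delta n$ plus a multiple of $n$. By Eq. (15), it changes $p_v^Tu$ by $-(\alpha Q+Pw)^T\delta n$. The adjoint equation is therefore Eq. (13). ∎

Theorem 1 identifies the sense in which P2 is exact.

**Theorem 1:** Suppose that P2 is feasible.

(a) P2 has an optimal solution.

(b) If its final mass exceeds $m_{dry}$, its cost is $\lim_{\varepsilon\downarrow0}J_\varepsilon$. Here $J_\varepsilon$ is the infimum of P1 with $r(t_f)=0$ replaced by $\|r(t_f)\|\le\varepsilon$.

(c) If an optimal solution has $v\ne0$ before touchdown, then almost everywhere either $\|T\|=\Gamma$ or $u$ lies on the flat face of $C(v)$.

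**Proof:** Part (a) follows from (F1). In (b), (F1) shows that the limit is at least the optimal cost of P2, and Proposition 1 with $\delta=0$ gives the reverse inequality.

For (c), apply Proposition 3 on $[0,\xi_b]$ with $\xi_b$ close to $J$. If $u$ is interior to $C(v)$ on a set of positive measure, then $p_v=0$ on that set, and $p_v'=0$ almost everywhere on it. Eq. (13) then gives $p_r=0$, a contradiction. ∎

### D. STABILITY OF CONING ARCS

Proposition 4 is the main step. Although admissible trajectories can approximate a descending coning arc, admissible extremals cannot.

**Proposition 4:** Let $x_j$ be extremals on a common compact interval, for data $(m_0,K,1/c)$ that converge. Suppose that $x_j$ converges uniformly to a coning arc $x$ of the limit data, with $e^Tv>0$ and $s\le c\cos\eta$. Then, on each compact subinterval of the interior, $x_j$ is a coning arc for all large $j$.

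**Proof:** It suffices to prove the claim along a subsequence of any subsequence.

*Step 1: angular momentum.* Along any extremal, define

$$L=v\times p_v=s\,n\times Q,\qquad M=ge\times p_v+p_r\times v,\qquad B=p_r+(Pg/s)e.$$

Eqs. (8), (13), and (15) give

$$L'=\tau mM,\qquad M'=F+B\times w, \tag{16}$$

where

$$F=ge\times\big(-\tau mp_r+\tau Ks(p_v+Pn)+\alpha Q/s\big)+p_r\times\big(-\alpha n+\tau(mge-Ksv)\big).$$

The control $u$ cancels from $L'$ because the AOA constraint is invariant under rotations. The term $F$ does not involve $w$. Wherever $Q=0$,

$$M=sB\times n,\qquad S=ms\,B^Tn-KPs^2. \tag{17}$$

*Step 2: the limit costate.* Normalize each costate $p_j$ to unit length at the left end. Eq. (13) is linear in $p$ with bounded coefficients, so a subsequence converges uniformly to a nowhere zero $p$. By Eq. (8), the controls converge weakly to those of $x$. The right side of Eq. (13) and the objective in Eq. (14) are affine in the controls, and the maximum in Eq. (14) is continuous in $(v,p)$ and the data. Hence $p$ is a costate for $x$.

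On $x$, the control $u$ lies in the relative interior of the flat face, and $\tau$ is maximal. Eq. (14) therefore gives $Q=0$, $P\ge0$, and $S\ge0$. Thus $L=M=0$, and Eq. (17) gives $B=\beta n$ for a scalar function $\beta$. Using $B^Tn'=0$, differentiation yields

$$P'=\tau(2KPs-m\,p_r^Tn),\qquad S'=(2KPs-m\,p_r^Tn)\cos\eta-(S+KPs^2)/c. \tag{18}$$

Both functions are $C^1$ and nonnegative, so their derivatives vanish at any interior zero.

At an interior zero of $P$, we would have $p_r^Tn=0$ and $p_r=B=\beta n$. This gives $p=0$, so $P>0$ in the interior. At an interior zero of $S$, Eqs. (17)-(18) would give

$$S'=P\big[Ks(\cos\eta-s/c)+mg\,(e^Tn)\cos\eta/s\big]>0 .$$

So $S>0$ in the interior, and Eq. (17) gives $\beta>0$ there. Finally, $M'=0$ gives $\|F\|=\beta\|w\|$ almost everywhere. Hence $\beta\sin\eta-\|F\|$ has a positive lower bound on any compact interval $I$ in the interior.

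*Step 3: nearby extremals.* For large $j$, we have $P_j>0$ and $S_j>0$ on $I$. Eq. (14) then forces $\Gamma_j=T_{min}$ and $\alpha_j=\cos\eta$. It also forces $w_j=\sin\eta\,Q_j/\|Q_j\|$ wherever $Q_j\ne0$. In particular, $F_j\to F$ uniformly on $I$. For some $\gamma>0$ and all large $j$,

$$B_j^Tn_j\sin\eta-\|F_j\|\ge\gamma\quad\text{on } I. \tag{19}$$

Where $L_j\ne0$, put $N=L_j/\|L_j\|=n_j\times Q_j/\|Q_j\|$ and $\varphi=N^TM_j$. Then $\|L_j\|'=\tau_jm_j\varphi$, and

$$\varphi'=\tau_jm_j\frac{\|M_j\|^2-\varphi^2}{\|L_j\|}+N^TF_j+B_j^Tn_j\sin\eta\ \ge\ \gamma .$$

We now use the nondegeneracy argument familiar from the obstacle problem [18]. Fix $d>0$, and suppose $L_j\ne0$ at a point of $I$ at distance at least $d$ from both ends. Move forward from that point if $\varphi\ge0$, and backward otherwise. Then $\|L_j\|$ keeps increasing, and after a distance $d$ it exceeds $\gamma d^2\min_I(\tau_jm_j)/2$. For large $j$, this contradicts the uniform convergence $L_j\to0$.

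Hence $L_j=M_j=0$ on the smaller interval, and $B_j$ is parallel to $n_j$ there. Eq. (16) gives $\|w_j\|=\|F_j\|/(B_j^Tn_j)$, which stays uniformly below $\sin\eta$ by Eq. (19). Since $I$ and $d$ were arbitrary, the claim follows. ∎

## IV. NONEXISTENCE OF OPTIMAL LANDINGS

### A. NEARLY VERTICAL DESCENTS

The *vertical instance* with altitude $h$ and speed $s_0>0$ has $r_0=-he$ and $v_0=s_0e$. Define

$$\kappa=\frac1{2a_1}+\frac{ga_2}{2a_1^2(a_2-g)}, \tag{20}$$

and consider the range

$$h>\kappa s_0^2,\qquad 2h(a_1\cos\eta-g)<s_0^2. \tag{21}$$

This range is never empty, since $a_1<a_2$ implies $2\kappa(a_1-g)<1$. Proposition 5 solves the vertical instance without drag or mass loss, and shows that $\kappa$ is the exact threshold there.

**Proposition 5:** Consider a vertical instance with $K=0$ and $1/c=0$.

(a) If Eq. (21) holds, P2 is feasible, and every optimal solution begins with a vertical coning arc. There are landings with a margin whose costs approach the optimal cost.

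(b) If $s_0^2/(2(a_2-g))\le h\le\kappa s_0^2$, an admissible vertical min-max landing is optimal for both P1 and P2.

**Proof:** The proof is in Appendix B.

Theorem 2 restores drag, mass loss, and lateral offsets.

**Theorem 2:** Assume Eq. (6), and let $K$ and $c$ be arbitrary. Each of the following vertical instances has a neighborhood in which P1 is feasible but has no optimal solution.

(a) The altitude is $\varepsilon^2h$ and the speed is $\varepsilon s_0$, where $(h,s_0)$ satisfies Eq. (21) and $\varepsilon>0$ is sufficiently small. If $K=1/c=0$, every $\varepsilon>0$ is allowed.

(b) We have $T_{min}\cos\eta>m_0g$ and $s_0\le c\cos\eta$. The solution of

$$\dot{\bar s}=g-(T_{min}\cos\eta+K\bar s^2)/\bar m,\qquad \bar s(0)=s_0,\qquad \bar m=m_0-T_{min}t/c \tag{22}$$

reaches zero at a time $\bar t$ with $\bar m(\bar t)>m_{dry}$. The altitude is less than, and sufficiently close to, $\bar h=\int_0^{\bar t}\bar s\,dt$.

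**Proof:** (a) First take the base instance with altitude $h$, speed $s_0$, and $K=1/c=0$. Let $J^*$ be its optimal cost in P2. By Propositions 5 and 2, P1 is feasible near the base instance, and the upper limit of its infimum there is at most $J^*$.

Suppose that P1 has optimal solutions $x_j$ for instances converging to the base instance. By (F1), a subsequence converges to an optimal solution of P2, which begins with a vertical coning arc. Since $1/c_j\to0$, Proposition 3 shows that $x_j$ is an extremal on the interval of that arc for large $j$. By Proposition 4, $x_j$ contains a coning arc. This contradicts admissibility, so the base instance has the required neighborhood.

For general $K$ and $c$, divide time and velocity by $\varepsilon$, and position by $\varepsilon^2$. This turns the instance $(\varepsilon^2r_0,\varepsilon v_0,m_0,K,1/c)$ into $(r_0,v_0,m_0,\varepsilon^2K,\varepsilon/c)$. For small $\varepsilon$, the latter lies in the neighborhood just found.

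(b) Every relaxed trajectory from $v_0=s_0e$ has $m\le\bar m$. While $s>0$,

$$\dot s=g\,e^Tn-(\alpha\Gamma+Ks^2)/m\le g-(T_{min}\cos\eta+Ks^2)/\bar m<0 .$$

Hence $s\le\bar s$, and the vehicle cannot leave rest. The altitude lost is at most $\bar h$. Equality forces $v=\bar se$, $\Gamma=T_{min}$, $\alpha=\cos\eta$, and $w=0$ on $[0,\bar t)$. So every relaxed landing from altitude $\bar h$ begins with a vertical coning arc.

For nearby instances, admissible landings have bounded cost. They also have $v\ne0$ before touchdown, because remaining at rest would require $\|T\|=mg<T_{min}$. Proposition 3 thus applies to any optimal solution of P1, with $\xi_a=0$ and $\xi_b$ close to $J$. As in (a), (F1) and Proposition 4 show that P1 has no optimal solution in a neighborhood of the instance with altitude $\bar h$.

It remains to prove feasibility. Choose $d>0$ with $T_{min}<\bar m(\bar t)(g+d)<T_{max}$. Follow Eq. (22) until a time $t_1<\bar t$, then decelerate vertically at rate $d$. For $t_1$ close to $\bar t$, this is a landing with a margin. Its initial altitude is continuous in $t_1$, is less than $\bar h$, and tends to $\bar h$. These altitudes cover an interval just below $\bar h$, and Proposition 2 applies to each. ∎

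### B. LONG ATMOSPHERIC DESCENTS

Nonexistence is not confined to nearly vertical flight. Suppose $K>0$ and $T_{min}<m_0g$. Define $\theta_c\in(0,\eta)$ and, for $\theta\le\theta_c$, a speed $s_*$ by

$$\sin\theta_c=\frac{T_{min}\sin\eta}{m_0g},\qquad Ks_*^2=m_0g\cos\theta-T_{min}\cos\eta. \tag{23}$$

By Eq. (10), at constant mass a straight glide at speed $s_*$ and angle $\theta<\theta_c$ from the vertical is a coning arc.

Fix $K$ and $m_0$, and consider a sequence of instances in which $v_0$ converges to any nonzero vector and

$$\ell=\|r_0\|\to\infty,\qquad \ell/c\to0,\qquad -r_0/\ell\to n_*. \tag{24}$$

Thus the descent is long compared with the drag length $m_0/K$, but requires only a small fraction of the mass. Theorem 3 classifies these descents by the angle $\theta$ between $n_*$ and $e$.

**Theorem 3:** Under these assumptions, the following hold for all sufficiently late instances of the sequence.

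(a) If $\theta<\theta_c$, P1 is feasible but has no optimal solution. The infima of P1 and P2 are both $(1+o(1))a_1\ell/s_*$. Every optimal solution of P2 spends a fraction $1-o(1)$ of its cost on coning arcs.

(b) If $\theta_c<\theta<\eta$, P1 is feasible with cost $O(\ell)$. Suppose also that $T_{max}\cos\eta>m_0g$. Then admissible landings of cost $O(\ell)$ with $\|T\|\in\{T_{min},T_{max}\}$ have at least $C_1\ell$ throttle switches, for a constant $C_1>0$. In particular, no optimal solution is max-min-max.

(c) If $\theta>\eta$, P1 and P2 are infeasible.

**Proof:** The proof is in Appendix C.

### C. CONSEQUENCES FOR LOSSLESS CONVEXIFICATION

**Corollary 1:** Consider any instance at which P1 is feasible but has no optimal solution, such as those of Theorems 2 and 3(a).

(a) No reformulation returns an optimal solution of P1. The relaxation of Ref. [1] attains its minimum, and none of its minimizers satisfies $\|T\|=\Gamma$ almost everywhere.

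(b) Along every minimizing sequence of P1, the total variation of the thrust direction tends to infinity.

**Proof:** The relaxation of Ref. [1] has compact convex control sets with a closed graph, so it attains its minimum as in (F1). A minimizer with $\|T\|=\Gamma$ would solve P1. This proves (a).

If (b) failed, Helly's theorem would give a subsequence along which $u$ converges pointwise. The limit trajectory from (F1) would then have $\|u\|=1$ and would solve P1. ∎

Thus Proposition 3 of Ref. [1] fails for every vehicle satisfying Eq. (6). Its proof aligns the thrust with a costate in its Eq. (A5), and the AOA constraint can forbid this. On an extremal coning arc, $p_v$ points along $+v$.

## V. NUMERICAL EXAMPLES

The following values come from the closed formulas above. No simulation is used.

### A. A VEHICLE THAT CAN HOVER

The vehicle of Ref. [1] has $m_0=27000$ kg, thrust between 100 and 300 kN, $\eta=15^\circ$, $K=13.475$ kg/m, and $g=9.8$ m/s². It satisfies all the thrust conditions of Theorem 3, with $\theta_c=5.6^\circ$. The threshold in Theorem 2(a) is $\kappa=3.16$ s²/m.

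Table 1 compares steady vertical descents at minimum fuel flow. Coning saves about 1% over axial thrust. The relaxation of Ref. [1] permits $T=0$ and understates this steady cost by about 20%.

**TABLE 1.** Steady vertical descent with $\Gamma=T_{min}$.

| Control | Speed (m/s) | Relative cost per meter |
|---|---|---|
| Axial thrust | 110.5 | 1.01 |
| Coning arc | 111.7 | 1 |
| $T=0$, as permitted in Ref. [1] | 140.1 | 0.80 |

Theorems 2 and 3 are local or asymptotic, so they do not decide the particular initial state simulated in Ref. [1].

### B. A VEHICLE THAT CANNOT HOVER

Take $a_1=1.2g$, $a_2=2g$, $\eta=15^\circ$, and $K=1/c=0$. Vertical relaxed landings exist for $0.5\le gh/s_0^2\le3.14$. By Theorem 2(a), P1 has no optimal solution for $1.12\le gh/s_0^2\le3.14$. This is about three quarters of the ignition window, and each such instance keeps the property under small drag, mass loss, and lateral offsets.

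## VI. CONCLUSION

For every vehicle in the point mass model with an AOA constraint, fuel-optimal landings fail to exist on an open set of initial states. The obstacle to lossless convexification therefore lies in the landing problem itself. The convex hull relaxation restores existence and, with propellant to spare, gives the correct fuel in the limit of zero landing tolerance.

This relaxation is convex in the controls but not jointly in the state and controls, so it still calls for a successive method. Its coning arcs must be flown at a finite rotation rate. Explicit sizes for the open sets, and the effects of lift and attitude rate limits, are not addressed here.

## APPENDIX

### A. PROOF OF PROPOSITION 1

Call a relaxed trajectory *simple* if it starts from $(\rho,y)(\xi_1)$ at $\xi_1$ and remains at rest once its velocity vanishes. Rest is allowed in P2 because $T_{max}>mg$, so every simple trajectory extends to $\xi_2$ by braking. Let $A(\xi)$ be the closure of the set of their states at $\xi$. Simple trajectories are uniformly Lipschitz, so the graph of $A$ is compact.

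Fix $\varepsilon_1>0$ and put

$$E(\xi)=\varepsilon_1+(\delta+\varepsilon_1)(\xi-\xi_1),\qquad D(\xi)=\frac2{a_1}\int_{\xi_1}^{\xi}E .$$

Let $\xi_*$ be the largest $\xi\le\xi_2$ at which some $(r,v)\in A(\xi)$ satisfies

$$\|v-y(\xi)\|\le E(\xi),\qquad\|r-\rho(\xi)\|\le D(\xi). \tag{A1}$$

Suppose $\xi_*<\xi_2$. We continue this point inside $A$ for a short interval so that

$$\|r'-\rho'\|\le2E/a_1,\qquad \|v-y\|'\le\delta+o(1), \tag{A2}$$

where $o(1)$ refers to $\xi\downarrow\xi_*$. The second inequality is needed only if $v\ne y$ at $\xi_*$. Since $E>0$ and $E'>\delta$, Eq. (A1) then persists, which is a contradiction.

*Case 1: $v\ne0$ at $\xi_*$.* Let $N$ be the unit vector along $v-y$, or any unit vector if $v=y$. For any nonzero vector $b$,

$$\min_{u\in C(b)}N^Tu=-\cos\big(\max\{0,\angle(b,N)-\eta\}\big).$$

The vector $v$ is $y$ plus a nonnegative multiple of $N$, so $\angle(v,N)\le\angle(y,N)$ when $y\neq0$. Therefore

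$$\min_{u\in C(v)}N^Tu\le\min_{u\in C(y)}N^Tu. \tag{A3}$$

If $y=0$, both sides equal $-1$.

Continue with the same $\tau$ as $y$. Use the feedback $u=R(n)z$, where $R$ is a smooth local field of rotations with $R(n)e=n$, and the constant $z$ attains the left side of Eq. (A3) at $\xi_*$. By continuous dependence on the initial state, this continuation lies in $A$.

Since $C$ has a closed graph, Eq. (A3) shows that thrust contributes at most $o(1)$ to $\|v-y\|'$. Gravity cancels. Drag contributes at most zero, because $v\mapsto\|v\|v$ is monotone. Also $\|r'-\rho'\|\le\|v-y\|/a_1$. This proves Eq. (A2).

*Case 2: $v=0$ at $\xi_*$.* Every continuation satisfies $\|r'-\rho'\|\le(\|v\|+\|y\|)/a_1$, which gives the first part of Eq. (A2). Remaining at rest is a continuation inside $A$, as one sees by braking the approximating simple trajectories. This settles the case $y=0$.

If $y\ne0$, put $\sigma=e^Ty/\|y\|$ and $\gamma=mg/T_{min}-\cos\eta$, both evaluated at $\xi_*$. Eq. (11) gives

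$$\|y\|'\le\max(\sigma,0)\max(\gamma,0)+\delta+o(1).$$

If $\sigma\le0$ or $\gamma\le0$, remain at rest. Otherwise, descend vertically with $\Gamma=T_{min}$ and $u=-e\cos\eta$. Then $v'=\gamma e+o(1)$, and

$$\|v-y\|'=\|y\|'-\gamma\sigma+o(1)\le\delta+o(1).$$

To see that this descent lies in $A$, take simple trajectories whose states at $\xi_*$ tend to $(r,0)$. On each, choose an instant no later than $\xi_*$ with nonzero speed, so that these speeds tend to zero and the positions tend to $r$. From that instant, apply the turning maneuver. If it ends before $\xi_*$, hold the velocity constant until $\xi_*$. This is possible because $\gamma>0$ puts $mg-Ks^2$ between $T_{min}\cos\eta$ and $T_{max}$. Then apply the descent control. These simple trajectories converge to the required continuation.

We conclude that $\xi_*=\xi_2$. Take a simple trajectory ending close to the point in Eq. (A1). If it comes to rest, cut it off just beforehand. Approximate it by an admissible trajectory using (F2), and then brake.

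The speed at the start of braking can be made at most $E(\xi_2)+\varepsilon_1$. Braking therefore costs at most $(E(\xi_2)+\varepsilon_1)/\mu$ and covers at most $(E(\xi_2)+\varepsilon_1)^2/(a_2\mu)$. Taking $\varepsilon_1$ small proves both estimates. ∎

### B. PROOF OF PROPOSITION 5

Consider the following scalar problem with free final time.

**P3:** Minimize $\int_0^{t_f}a\,dt$ subject to

$$\dot y=g-\alpha a,\quad y(0)=s_0,\quad y(t_f)=0,\quad\int_0^{t_f}y\,dt\ge h,\quad a\in[a_1,a_2],\quad\alpha\in[\cos\eta,1].$$

In both parts of the proposition, $2h(a_1\cos\eta-g)<s_0^2$. Hence P3 is feasible: hold $(a,\alpha)=(a_1,\cos\eta)$ until the distance $h$ is covered, then brake. The set of pairs $(a,\alpha a)$ is compact and convex, and the cost bounds $t_f$, so an optimal solution exists [15].

The maximum principle for free final time [15] gives constants $q,\nu\ge0$ and a function $p$, not all zero, with

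$$\dot p=-q,\qquad q\Big(\int y\,dt-h\Big)=0,\qquad \max_{a,\alpha}\big[qy+p(g-\alpha a)-\nu a\big]=0. \tag{B1}$$

The optimal control attains this maximum.

If $p(t_f)>0$, the control is $(a_1,\cos\eta)$ throughout. Eq. (B1) at $t_f$ then gives $g\ge a_1\cos\eta$, so $y$ cannot reach zero. If $p(t_f)=0$, Eq. (B1) gives $\nu=0$, and hence $q>0$. The control is again $(a_1,\cos\eta)$, and stopping under it takes a distance greater than $h$. This contradicts Eq. (B1).

Hence $p(t_f)<0$, and Eq. (B1) gives $\nu=\mu|p(t_f)|$. Thus $p(t_f)<-\nu<0$, and the control is

$$(a,\alpha)=\begin{cases}(a_1,\cos\eta),&p>0,\\(a_1,1),&-\nu<p<0,\\(a_2,1),&p<-\nu.\end{cases} \tag{B2}$$

By Eq. (B1), $qy=\nu a_1$ at a switch with $p=0$, and $qy=\nu g$ at a switch with $p=-\nu$.

*Suppose $p(0)\le0$.* The solution is min-max, with a switching time $t_1\ge0$. If $t_1>0$, then $q>0$ and $qt_1\le\nu$. So $gt_1\le y(t_1)=s_0+(g-a_1)t_1$, that is, $t_1\le s_0/a_1$. On this range, the distance covered has derivative $y(t_1)(a_2-a_1)/(a_2-g)>0$ in $t_1$. It equals $\kappa s_0^2$ at $t_1=s_0/a_1$. Hence the distance is at most $\kappa s_0^2$.

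*Suppose $p(0)>0$.* Then $q>0$, the distance is exactly $h$, and all three arcs of Eq. (B2) occur. Both switching speeds are positive, so $y>0$ before $t_f$. If the first arc ends at $t_c$, the second lasts $\nu/q=y(t_c)/a_1$. Therefore

$$h=\int_0^{t_c}y\,dt+\kappa y(t_c)^2=\kappa s_0^2+\big[1-2\kappa(a_1\cos\eta-g)\big]\int_0^{t_c}y\,dt>\kappa s_0^2 .$$

So every solution of P3 has three arcs in part (a), and is min-max in part (b). In part (b) the distance is also exactly $h$. Indeed, $q=0$ implies full thrust throughout, which covers $s_0^2/(2(a_2-g))\le h$. In both parts, $v=ye$ is therefore a relaxed landing.

Now take any optimal solution of P2, and put $a=\Gamma/m_0$. The set where $v=0$ has measure zero. Otherwise, deleting it from the time axis would give a cheaper landing, since the mass is constant. Hence

$$\|v\|\le y_1:=s_0+\int_0^t(g-a\cos\eta),\qquad e^Tv\le y_2:=\int_t^{t_f}(a-g).$$

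The function $y=\min(y_1,y_2)\ge e^Tv$ is feasible for P3 at the same cost. So P2 and P3 have the same optimal cost, which proves (b).

In part (a), this $y$ is optimal for P3. Its integral is $h$, so $e^Tv=y$. On its first arc, $a=a_1$ and $y=y_1\ge\|v\|$. Thus $v=ye$ there, and this is a vertical coning arc.

Finally, lower the thrust of the last arc slightly and start that arc slightly earlier. The distance is strictly increasing in the last switching time, so it can be kept equal to $h$. This gives landings with a margin whose costs approach the optimum. ∎

### C. PROOF OF THEOREM 3

All speeds are bounded uniformly, because $\dot s\le g-Ks^2/m_0$. Along trajectories of cost $O(\ell)$, the mass tends to $m_0$ uniformly.

**1) A slow approach for $\theta<\eta$.** Fix $\theta_2\in(\theta,\eta)$. There is $\sigma>0$ such that a path is admissible whenever $\|v\|$, $\|\dot v\|$, and $m_0-m$ are at most $\sigma$ and $v$ is within $\theta_2$ of $e$. This is because the required thrust $m(\dot v-ge)+Ksv$ is then close to $-m_0ge$.

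From any bounded nonzero velocity, turning and then using axial thrust reaches $v=\sigma e$ at bounded cost, if $\sigma$ is small. Suppose the site is at a distance $d\to\infty$, with $d=O(\ell)$, in a direction tending to $n_*$. Fly a circular arc of fixed radius until the velocity points at the site. Then fly straight and decelerate slowly to rest. This is an admissible landing of cost $O(d)$, which proves the feasibility claims.

**2) Upper bound for $\theta<\theta_c$.** Keep $\Gamma=T_{min}$ and $\alpha=\cos\eta$. Turn to the vertical, turn along a great circle to $n_*$, and then hold $n=n_*$. Eq. (10) permits this because $m_0g\sin\theta<T_{min}\sin\eta$, and both turns have bounded cost. While the direction is held,

$$\dot s=g\cos\theta-(T_{min}\cos\eta+Ks^2)/m .$$

Fix $\varepsilon\in(0,1)$. The mean speed over a time $(1-\varepsilon)\ell/s_*$ tends to $s_*$, so the position at that time is $-\varepsilon\ell n_*+o(\ell)$. Make this trajectory admissible by (F2), and finish with the slow approach at cost $O(\varepsilon\ell)$. Since $\varepsilon$ is arbitrary, the infimum of P1 is at most $(1+o(1))a_1\ell/s_*$.

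**3) Proof of (a).** Take any relaxed landings with $J\le(1+o(1))a_1\ell/s_*$, and write $\langle\cdot\rangle$ for the time average. Eq. (7) gives

$$\frac d{dt}\frac{s^2}2\le-\Phi(v),\qquad\Phi(v)=\frac{Ks^3+T_{min}s\cos\eta}{m_0}-g\,e^Tv. \tag{C1}$$

Since $t_f\to\infty$, we get $\langle\Phi(v)\rangle\le o(1)$. The function $\Phi$ is strictly convex, and

$$\Phi(sn_*)=Ks(s^2-s_*^2)/m_0.$$

Moreover, $\langle v\rangle=-r_0/t_f$, and $a_1t_f\le J$ gives $\liminf\ell/t_f\ge s_*$. Jensen's inequality now forces $\langle v\rangle\to v_*:=s_*n_*$. It follows that $J=(1+o(1))a_1\ell/s_*$ and $\langle\Gamma\rangle\to T_{min}$. This proves the formula for both infima.

The function $\Phi(v)-\nabla\Phi(v_*)^T(v-v_*)$ is nonnegative and vanishes only at $v_*$. Its average tends to zero, so $\langle\|v-v_*\|\rangle\to0$.

Divide the $\xi$ axis into unit intervals. Since $d\xi/dt$ is bounded above and below, all but a fraction $o(1)$ of those in $[0,J]$ satisfy, uniformly,

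$$\int(\|v-v_*\|+\Gamma-T_{min})\,d\xi=o(1).$$

The velocities are uniformly Lipschitz. After translation in $\xi$ and $r$, the trajectories on any sequence of these intervals therefore converge uniformly to the straight coning arc of Eq. (23).

If the landings are optimal for P1 or for P2, Proposition 3 applies on each such interval, because $J/c\to0$. By Proposition 4, all but a fraction $o(1)$ of each interval is a coning arc. This proves the claim for P2, and it rules out an optimal solution of P1.

**4) Proof of (b).** Fix $\theta_1\in(\theta_c,\theta)$, and let $\mathcal K$ be the convex circular cone with axis $e$ and half-angle $\theta_1$.

On a maximum thrust arc, $\dot s\le g-a_2\cos\eta<0$ wherever $v\ne0$, and the vehicle cannot remain at rest. Such arcs have bounded duration.

On a minimum thrust arc, let $\Delta$ be the distance from $v$ to $\mathcal K$. Where $\Delta>0$, its gradient $N$ is a unit vector in the polar cone, with $N^Tv=\Delta>0$. Hence $N^Te\le-\sin\theta_1$ and $N^Tu\le\|w\|\le\sin\eta$, and drag does not increase $\Delta$. Thus

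$$\dot\Delta\le-g\sin\theta_1+T_{min}\sin\eta/m=-g(\sin\theta_1-\sin\theta_c)+o(1).$$

So on each arc of either kind, $v$ lies outside $\mathcal K$ for a bounded time. With $k$ switches, the displacement $-r_0$ is within $O(k+1)$ of $\mathcal K$. Its actual distance from $\mathcal K$ is $(1+o(1))\ell\sin(\theta-\theta_1)$. This gives $k\ge C_1\ell$.

**5) Proof of (c).** Choose a symmetric orthogonal matrix $\Sigma$ with $\Sigma r_0=\ell e$. The matrix $G=I+\Sigma\cos\eta$ is positive definite, and Eq. (7) gives

$$v^TGT\le v^TT+s\Gamma\cos\eta\le0.$$

Hence $\tfrac12v^TGv-g\,e^TGr$ is nonincreasing along relaxed trajectories. It vanishes at touchdown, so every landing requires

$$\tfrac12(1+\cos\eta)\|v_0\|^2\ \ge\ g\,e^TGr_0=g\ell\,(\cos\eta-\cos\theta+o(1)).$$

For $\theta>\eta$, this fails as $\ell\to\infty$. ∎
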